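# Counting the Singleton Independent Sets of Strongly Equivalent Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Feng, and Wang describe the strong equivalence of ground disjunctive programs by conditions on independent sets, i.e., classes of atoms that occur in the same positions. Such a condition may require some of the sets to be singletons. In this paper, we ask how many singletons a most general condition can require. Firstly, we show that this is the largest number of atoms whose individual duplication can destroy an equivalence. Secondly, for deleting one rule in the presence of $k\ge1$ rules, we show that the number is exactly $k-1$ for the semi-strong equivalence of LP$^{\rm MLN}$, as in Tarsi's lemma for classical clauses. Thirdly, we show that in Answer Set Programming (ASP) it lies between $2k-16\sqrt k$ and $2k-\sqrt k$. For replacing $m$ rules by $n$ rules, with $m+n\ge1$ fixed and $k\to\infty$, the two numbers are $(m+n)k+O(1)$ and $2(m+n)k-\Theta(\sqrt k)$. Finally, we relate these numbers to the conditions of Lin and Chen.

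## 1. Introduction

In Answer Set Programming (ASP), strong equivalence is the relation that allows one set of rules to replace another in every context [7, 11], and it underlies program simplification [2]. Its counterpart for the stable models of the weighted formalism LP$^{\rm MLN}$ [6] is semi-strong equivalence [5, 12].

Lin and Chen [9] introduced the $k$-$m$-$n$ problem, which asks for a syntactic condition telling when $m$ rules can be replaced by $n$ rules in the presence of $k$ further rules. Their solution of the 1-1-0 problem only compares heads and bodies as sets. Their solution of the 2-1-0 problem has a new feature: it singles out one atom, on which two rules are resolved.

Zhang et al. [13] gave this feature a general form. They partition the atoms of a tuple of rules into *independent sets*. They show that equivalence depends only on whether each set has no atom, one atom, or more. A *most general SE-condition* is one in which no requirement that a set be a singleton can be dropped. They found singleton requirements in the 1-1-1 problem of LP$^{\rm MLN}$ and left their explanation to future work. Each transformation in their Table 2 has the same preservation properties in ASP and in LP$^{\rm MLN}$.

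In this paper, we ask *how many* singleton requirements a most general SE-condition can have. We call the maximum the *singleton number* of the problem. The framework of [13] bounds it only by the number of independent sets, which is $8^{k+m+n}-1$, and to our knowledge it has not been studied. Table 1 gives our answer for ground disjunctive programs.

**Table 1. Singleton numbers**

| | $k$-1-0, for all $k\ge1$ | $k$-$m$-$n$, for fixed $m+n\ge1$ and $k\to\infty$ |
|---|---|---|
| LP$^{\rm MLN}$ (semi-strong) | $k-1$ | $(m+n)k+O(1)$ |
| ASP (strong) | between $2k-16\sqrt k$ and $2k-\sqrt k$ | $2(m+n)k-\Theta(\sqrt k)$ |

Our work has four parts.

Firstly, we turn the question into one about *essential atoms*, those whose duplication destroys an equivalence.

Secondly, we treat LP$^{\rm MLN}$. Here the answer agrees with Tarsi's lemma [1], by which a minimally unsatisfiable set of $k$ clauses has at most $k-1$ variables.

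Thirdly, we treat ASP, where this bound fails by a factor tending to two. An ASP rule consists of a here-clause and a there-clause. We construct programs in which almost every rule supports one essential atom with each clause. We then prove that a loss of order $\sqrt k$ is unavoidable. These two bounds are the main contribution.

Finally, we compare the results with Lin and Chen's conditions and with the known forms of Tarsi's lemma.

## 2. Preliminaries

In this section, we recall the two equivalences and the independent set conditions.

### 2.1. Syntax and Semantics

A rule $r$ has the form $h(r)\leftarrow pb(r),\ not\ nb(r)$. The head $h(r)$, read disjunctively, the positive body $pb(r)$, and the negative body $nb(r)$ are finite sets of ground atoms. Their union is $at(r)$. A program is a finite list of rules. The weights of LP$^{\rm MLN}$ rules do not affect stable models and are omitted.

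We write an HT-interpretation $(X,Y)$, where $X\subseteq Y$, as a *valuation* $v$ that is $2$ on $X$, $1$ on $Y\setminus X$, and $0$ elsewhere. For a rule $r$, let
$$v_h(r)=\max_{a\in h(r)}v(a),\qquad v_p(r)=\min_{a\in pb(r)}v(a),\qquad v_n(r)=\max_{a\in nb(r)}v(a),$$
where $\max\emptyset=0$ and $\min\emptyset=2$. The valuation $v$ *violates* $r$

- in ASP, if $v_n(r)=0$ and $v_p(r)>v_h(r)$;
- in LP$^{\rm MLN}$, if $v_n(r)=0$, $v_p(r)=2$, and $v_h(r)=1$.

Otherwise, $v$ *satisfies* $r$. The second definition says that $Y$ satisfies $r$ classically while $X$ does not satisfy the reduct of $r$ w.r.t. $Y$. Thus LP$^{\rm MLN}$ ignores the rules that are false in $Y$.

### 2.2. Strong Equivalences

Programs $P$ and $Q$ are strongly equivalent in ASP if $P\cup R$ and $Q\cup R$ have the same stable models for every program $R$. Semi-strong equivalence is defined likewise from the stable models of LP$^{\rm MLN}$. We only use the following characterization.

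**Theorem 2.1** ([7, 11] for ASP, [5, 12] for LP$^{\rm MLN}$). Two programs are strongly equivalent in ASP, or semi-strongly equivalent in LP$^{\rm MLN}$, iff the same valuations satisfy them in the respective sense.

A *$k$-$m$-$n$ tuple* is a triple $T=\langle K,M,N\rangle$ of programs with $k$, $m$, and $n$ rules. We call $T$ an *SE tuple* if $K\cup M$ and $K\cup N$ are equivalent in the sense under consideration. A $k$-1-0 tuple $\langle P,\{r\},\emptyset\rangle$ is written $(P,r)$. A statement that names no semantics holds for both.

### 2.3. Independent Set Conditions

The *type* of an atom in $T$ records which heads, positive bodies, and negative bodies of $T$ contain it. The atoms of $T$ of one type form an *independent set*. The condition $IC(T)$ states which independent sets of $T$ are empty, which are non-empty, and which are singletons.

For tuples of the same problem, $IC(T)\le IC(T')$ means that they have the same non-empty types and that every singleton type of $T'$ is a singleton type of $T$. We write $IC(T)<IC(T')$ if the conditions also differ.

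**Theorem 2.2** ([13, Section 4.1]). If $IC(T)\le IC(T')$ and $T'$ is an SE tuple, then so is $T$.

Indeed, satisfaction depends only on the least and the greatest value on each non-empty independent set. A set with two or more atoms realizes every such pair of values, and a singleton realizes the equal pairs.

If $T$ is an SE tuple, $IC(T)$ is an *SE-condition*. It is *most general* if no SE-condition is strictly above it. By finiteness, every SE-condition is below or equal to a most general one.

## 3. Singleton Numbers and Essential Atoms

In this section, we firstly define the singleton numbers and express them by essential atoms. Secondly, we prove the facts about $k$-1-0 tuples that both semantics share.

### 3.1. Essential Atoms

**Definition 3.1 (Singleton Numbers).** The singleton number $\sigma(k,m,n)$ is the largest number of singleton types in a most general SE-condition of the $k$-$m$-$n$ problem. We write $\sigma^a$ for ASP and $\sigma^s$ for LP$^{\rm MLN}$.

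**Definition 3.2 (Essential Atoms).** For an atom $a$ of $T$, the tuple $T[a]$ is obtained by adding a new atom $a'$, the *twin* of $a$, to every head and body that contains $a$. The same notation is used for programs and rules. An atom $a$ of an SE tuple $T$ is *essential* if $T[a]$ is not an SE tuple.

When $\{a\}$ is an independent set, passing to $T[a]$ is the S-EX-1 transformation of [13].

**Lemma 3.3.** The number $\sigma(k,m,n)$ is the largest number of essential atoms in a $k$-$m$-$n$ SE tuple. Moreover,
$$\sigma(k,m,n)\le m\,\sigma(k+n,1,0)+n\,\sigma(k+m,1,0).\tag{1}$$

*Proof.* If $IC(T)$ is most general and $\{a\}$ is an independent set, then $IC(T)<IC(T[a])$, so $a$ is essential.

Conversely, let $T$ be an SE tuple and let $IC(T^*)\ge IC(T)$ be most general. If the type of an atom $a$ is not a singleton type of $T^*$, then $IC(T[a])\le IC(T^*)$, and $a$ is not essential by Theorem 2.2. Every singleton type of $T^*$ has only one atom in $T$. Hence $T$ has at most $\sigma(k,m,n)$ essential atoms.

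For (1), note that $\langle K,M,N\rangle$ is an SE tuple iff all $(K\cup N,r)$ with $r\in M$ and all $(K\cup M,r)$ with $r\in N$ are SE tuples. So each of its essential atoms is essential in one of these $m+n$ tuples. ∎

The lemma compares maxima. For a given tuple, the essential atoms need not determine a most general SE-condition.

**Example 3.4.** Let $P$ consist of $b\vee x$, $b\leftarrow x$, $b\vee y$, and $b\leftarrow y$, and let $r$ be the fact $b$. The two rules with $x$ entail $r$, and so do the two rules with $y$. This remains true when $b$ gets a twin, so no atom is essential. If both $x$ and $y$ get twins, the valuation $b=1$, $x=y=2$, $x'=y'=0$ satisfies the four rules and violates $r$.

Algorithm 1 of [13], and the corollary in Section 4.1 of that paper on which it rests, test singletons one at a time. On this 4-1-0 tuple they return a condition that is not an SE-condition. We use neither of them.

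### 3.2. Essential Atoms of $k$-1-0 Tuples

A valuation *refutes* $r$ if $v_n(r)=0$, $v_p(r)=2$, and, in addition, $v_h(r)\le1$ in ASP or $v_h(r)=1$ in LP$^{\rm MLN}$. A *countermodel* of $(P,r)$ is a valuation that satisfies $P$ and refutes $r$.

**Lemma 3.5.**

1. $(P,r)$ is an SE tuple iff it has no countermodel.
2. An essential atom of $(P,r)$ is not in $pb(r)\cup nb(r)$.
3. In LP$^{\rm MLN}$, no atom of $h(r)$ is essential. In ASP, every essential atom of $h(r)$ occurs in a positive body of $P$.

*Proof.* (1) A valuation that refutes $r$ violates it, and in LP$^{\rm MLN}$ the two notions coincide. In ASP, suppose that $v$ satisfies $P$ and violates $r$ without refuting it. Then $v_p(r)=1$ and $v_h(r)=0$. Replace every value $1$ by $2$. This map is monotone and sends only $0$ to $0$, so $P$ remains satisfied, and now $r$ is refuted.

(2) Let $a$ be essential and let $v$ be a countermodel of $(P[a],r[a])$. We have $v(a)\ne v(a')$, since otherwise $v$ is a countermodel of $(P,r)$. As $v$ is constant on each body of $r[a]$, the claim follows.

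(3) Suppose also that $a\in h(r)$, so that $\{v(a),v(a')\}=\{0,1\}$. Drop the twin and give $a$ the value $1$. This preserves $v_h$ and $v_n$ for all rules, and $v_p$ for all rules without $a$ in the positive body. In particular, $r$ is refuted. Hence some rule $s\in P$ with $a\in pb(s)$ is now violated. It has $v_p(s)\le1$, which is impossible in LP$^{\rm MLN}$. ∎

Thus the essential atoms of $(P,r)$ split into the set $F$ of those outside $at(r)$ and the set $H$ of those in $h(r)$.

An atom $a$ *secures* a rule $s$ under $v$ if one of the following holds:

- $a\in pb(s)$ and $v(a)=0$;
- $a\in nb(s)$ and $v(a)\ge1$;
- $a\in h(s)$ and $v(a)=2$.

A secured rule is satisfied in both semantics, whatever the values of the other atoms are.

We will use finite bipartite graphs with atoms on one side. The set of neighbors of a set $A$ of atoms is denoted by $\partial A$. We call $A$ *self-sufficient* if $A\neq\emptyset$ and there is an injection $g:\partial A\to A$ along edges of the graph. The next lemma is the usual combinatorial step in the proof of Tarsi's lemma [1, 4].

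**Lemma 3.6.** If $A_0\ne\emptyset$ and $|\partial A_0|\le|A_0|$, then $A_0$ has a self-sufficient subset.

*Proof.* Take a minimal non-empty $A\subseteq A_0$ with $|\partial A|\le|A|$. Suppose that some $R\subseteq\partial A$ has fewer than $|R|$ neighbors in $A$. Removing these neighbors leaves a proper subset $A'$ with $|\partial A'|\le|A|-|R|<|A'|$, contrary to minimality. So Hall's theorem gives the injection. ∎

**Lemma 3.7.** Let $(P,r)$ be an SE tuple, and join each atom of $F$ to the rules of $P$ in which it occurs. Then no subset of $F$ is self-sufficient. Hence $F=\emptyset$ or $|F|\le|P|-1$.

*Proof.* Suppose that $A\subseteq F$ is self-sufficient with injection $g$. Choose $a\in A$ and a countermodel of $(P[a],r[a])$. For each $s\in\partial A$, change the value of $g(s)$ so that it secures $s$. The rule $r$ and the rules outside $\partial A$ contain no atom of $A$, so neither the twin nor these changes affect them. We obtain a countermodel of $(P,r)$, a contradiction. The last statement follows from Lemma 3.6. ∎

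## 4. Singleton Numbers for LP$^{\rm MLN}$

In this section, we give a construction that meets the bound of Lemma 3.7, and we obtain the first row of Table 1. From now on, $\ell=m+n$.

**Lemma 4.1.** If $k>\ell\ge1$, then $\sigma(k,m,n)\ge\ell(k-\ell)$ in both semantics.

*Proof.* Let $q=k-\ell$, and let $K$ consist of the $k$ rules
$$b\vee x^1_j\vee\dots\vee x^\ell_j\quad(1\le j\le q),\qquad\qquad b\leftarrow x^t_1,\dots,x^t_q\quad(1\le t\le\ell).$$
For $1\le t\le\ell$, let $r_t$ have head $\{b\}$, empty positive body, and negative body $\{x^{t'}_j\mid t'\ne t,\ 1\le j\le q\}$. Put $m$ of these rules into $M$ and the others into $N$.

Suppose that $v$ is a countermodel of $(K,r_t)$. The rules of the first kind force $v(x^t_j)=2$ for all $j$, and then the $t$-th rule of the second kind is violated. Hence $K$ entails each $r_t$, and $\langle K,M,N\rangle$ is an SE tuple.

Now give some $x^t_j$ a twin. Assign $1$ to $b$, assign $2$ to $x^t_1,\dots,x^t_q$, and assign $0$ to all other atoms, including the twin. This violates $r_t$ and satisfies every other rule of the tuple. So all $\ell q$ atoms $x^t_j$ are essential, and Lemma 3.3 applies. ∎

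**Theorem 4.2.** For $k\ge1$, we have $\sigma^s(k,1,0)=k-1$. For $k\ge1$ and $\ell=m+n\ge1$, we have
$$\ell(k-\ell)\ \le\ \sigma^s(k,m,n)\ \le\ \ell(k-1)+2mn.$$

*Proof.* In LP$^{\rm MLN}$, $H=\emptyset$ by Lemma 3.5. Thus Lemma 3.7 gives $\sigma^s(k,1,0)\le k-1$, and (1) gives the general upper bound. The lower bounds follow from Lemma 4.1 when $k>\ell$ and are trivial otherwise. ∎

## 5. Singleton Numbers for ASP

In ASP, the atoms in the head of the deleted rule can be essential as well. In this section, we firstly show that they can almost double the count. Secondly, we prove an upper bound with the same order of loss. The semantics is that of ASP unless stated otherwise.

### 5.1. The Lower Bound

We begin with a tuple that has more essential atoms than premises.

**Example 5.1.** Let $r$ be the fact $\bigvee_{i,j}a_{ij}$, where $1\le i\le2$ and $1\le j\le4$. Let $P$ consist of the 17 rules
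$$u_1\vee u_2,\qquad \leftarrow not\ u_i,\qquad a_{ij}\leftarrow u_i,\ not\ x_{ij},\qquad \leftarrow a_{i1},\dots,a_{i4},\qquad \leftarrow x_{1j},x_{2j}.$$
In a countermodel, both $u_i$ would be non-zero and, by symmetry, we may assume that $u_1=2$. Since $a_{1j}\le1$, every $x_{1j}$ is non-zero, so every $x_{2j}$ is $0$. Then every $a_{2j}$ is non-zero, which is forbidden. So $(P,r)$ is an SE tuple.

All 18 atoms are essential. For the $a_{ij}$ and $x_{ij}$, use the valuations in the next proof. For $u_1$, take $u_1=2$, $u_2=1$, and $x_{2j}=1$ for all $j$, with the twin and all other atoms $0$. The case of $u_2$ is symmetric.

The rules $a_{ij}\leftarrow u_i,\ not\ x_{ij}$ are used in two ways: in one row they force the atoms $x_{ij}$, and in the other they force the atoms $a_{ij}$. On a square grid, almost all rules have this double use.

**Lemma 5.2.** For $k\ge1$ and $\ell=m+n\ge1$, we have $\sigma^a(k,m,n)\ge2\ell k-4\ell(\ell+3)\sqrt k$.

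*Proof.* The bound is negative if $\sqrt k<\ell+3$. Otherwise, let $p=\lfloor\sqrt k\rfloor-\ell-2\ge1$. For $1\le i,j\le p$ and $1\le t\le\ell$, put the following rules into $K$:
$$\begin{array}{ll}
\text{control:}&\leftarrow not\ u_i,\qquad u_i\vee y_i,\\
&u_{i+1}\leftarrow y_i,\qquad y_{i+1}\leftarrow y_i\qquad(\text{these two for }i<p),\\[2pt]
\mathrm{Cell}(i,j):&a^1_{ij}\vee\dots\vee a^\ell_{ij}\leftarrow u_i,\ not\ x^1_{ij},\dots,not\ x^\ell_{ij},\\[2pt]
\mathrm{Row}(t,i):&\leftarrow a^t_{i1},\dots,a^t_{ip},\\[2pt]
\mathrm{Col}(t,j):&\leftarrow x^t_{1j},\dots,x^t_{pj}.
\end{array}$$
These are $p^2+(2\ell+4)p-2<(p+\ell+2)^2\le k$ rules. Fill $K$ up to $k$ rules with facts on new atoms, which get the value $2$ in the valuations constructed below.

Let $V_t$ be the set of the $2p^2$ atoms $a^t_{ij}$ and $x^t_{ij}$. Let $r_t$ have head $\{a^t_{ij}\mid1\le i,j\le p\}$, empty positive body, and negative body $\bigcup_{t'\ne t}V_{t'}$. Put $m$ of the rules $r_t$ into $M$ and the others into $N$.

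Firstly, we show that $T=\langle K,M,N\rangle$ is an SE tuple. Suppose that $v$ is a countermodel of $(K,r_t)$. Then $v(a^t_{ij})\le1$, and $v$ is $0$ on $V_{t'}$ for $t'\ne t$.

The control rules give $v(u_i)\ge1$ for all $i$. If $v(u_i)=1$, they give $v(y_i)=2$, and hence $v(u_{i'})=2$ for all $i'>i$. So there is an index $i_0$ such that $v(u_i)=2$ for all $i\ne i_0$.

Fix $j$. For $i\ne i_0$, the rule $\mathrm{Cell}(i,j)$ has $v_p=2$ and $v_h\le1$, so it forces $v(x^t_{ij})\ge1$. Then $\mathrm{Col}(t,j)$ forces $v(x^t_{i_0j})=0$, and $\mathrm{Cell}(i_0,j)$ forces $v(a^t_{i_0j})\ge1$. As this holds for all $j$, the rule $\mathrm{Row}(t,i_0)$ is violated, a contradiction.

Secondly, we show that every atom of every $V_t$ is essential. Fix $t$, $i_0$, and $j_0$, and define $v$ by

- $v(u_{i_0})=1$, and $v(u_i)=2$ for $i\ne i_0$;
- $v(y_i)=2$ for $i\ge i_0$;
- $v(a^t_{i_0j})=1$ and $v(x^t_{ij})=1$ for all $j$ and all $i\ne i_0$;
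- the value $0$ for all other atoms of the displayed rules.

This valuation refutes $r_t$ and satisfies every rule of $K$ except $\mathrm{Row}(t,i_0)$.

**Case 1.** The atom $a^t_{i_0j_0}$ gets a twin. Give the twin the value $0$. It secures $\mathrm{Row}(t,i_0)$, and the other rules of $K$ remain satisfied.

**Case 2.** The atom $x^t_{i_0j_0}$ gets a twin. Give the twin the value $1$, and change the value of $a^t_{i_0j_0}$ to $0$. The twin secures $\mathrm{Cell}(i_0,j_0)$, the atom $x^t_{i_0j_0}$ secures $\mathrm{Col}(t,j_0)$, and $a^t_{i_0j_0}$ secures $\mathrm{Row}(t,i_0)$. No other rule of $K$ is affected.

In both cases $r_t$ is violated. Each $r_{t'}$ with $t'\ne t$ is satisfied, since its negative body contains an atom of value $1$. Hence $T$ has at least $2\ell p^2$ essential atoms. Finally, $p\ge\sqrt k-\ell-3\ge0$ gives $p^2\ge k-2(\ell+3)\sqrt k$. ∎

### 5.2. The Upper Bound

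We now show that an SE tuple $(P,r)$ with $|P|=k$ has at most $2k-\sqrt k$ essential atoms. The idea is that, if the count is $2k-\Delta$, then fewer than $\Delta^2$ essential atoms escape the matching argument of Lemma 3.7.

**Reductions.** If a subprogram of $P$ still entails $r$, passing to it keeps all essential atoms essential. Since $2k-\sqrt k$ is increasing on the non-negative integers, we may assume that no proper subprogram of $P$ entails $r$.

Let $S=F\cup H$ be the set of essential atoms. If $H=\emptyset$, the bound follows from Lemma 3.7, so we assume that $H\ne\emptyset$.

The *allowed* values of an atom are $0,1,2$ if it is in $F$, and $0,1$ if it is in $H$. A valuation that refutes $r$ has allowed values on $S$. By Lemma 3.5(2), it still refutes $r$ after these are changed to other allowed values.

An atom $a\in S$ is *strong* in a rule $s$ if some allowed value makes it secure $s$. Thus an atom of $S$ that occurs in $s$ is strong in $s$, unless it belongs to $H$ and occurs only in the head of $s$.

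A rule of $P$ is *closing* if its positive body meets $H$. Let $e$ be the number of closing rules. By Lemma 3.5(3), each atom of $H$ is in the positive body of a closing rule, so $e\ge1$.

**Clauses.** As in Lin's translation [8], a valuation satisfies a rule $s$ iff it satisfies the two clauses
$$\begin{aligned}
\mathit{here}(s):&\quad v_p(s)\le1\ \text{ or }\ v_n(s)\ge1\ \text{ or }\ v_h(s)=2,\\
\mathit{there}(s):&\quad v_p(s)=0\ \text{ or }\ v_n(s)\ge1\ \text{ or }\ v_h(s)\ge1.
\end{aligned}$$
Each clause is a disjunction of conditions on single atoms. An atom whose value meets one of these conditions is a *witness* of the clause. An atom that secures $s$ is a witness of both clauses.

If $s$ is closing, then $\mathit{here}(s)$ holds under every valuation that refutes $r$. Let $\mathcal C$ consist of the remaining $2k-e$ clauses, where clauses of different rules or different kinds count as distinct. A valuation that refutes $r$ satisfies $P$ iff it satisfies $\mathcal C$.

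Join $a\in S$ to a clause of $\mathcal C$ if some allowed value makes $a$ its witness. For $\mathit{there}(s)$, this means that $a$ occurs in $s$. For $\mathit{here}(s)$, it means that $a$ is strong in $s$.

**Lemma 5.3.** In this graph, $|\partial A|>|A|$ for every non-empty $A\subseteq S$.

*Proof.* Otherwise, Lemma 3.6 gives a self-sufficient set $A$ with injection $g$. Choose $a\in A$ and a countermodel $v$ of $(P[a],r[a])$. The value of the twin is allowed for $a$.

Consider a clause of $\mathcal C$ outside $\partial A$. Its counterpart for $P[a]$ has a witness under $v$. By the definition of the graph, this witness is neither in $A$ nor the twin.

Now, for each $\gamma\in\partial A$, give $g(\gamma)$ an allowed value that makes it a witness of $\gamma$. Every clause of $\mathcal C$ then has a witness, so $(P,r)$ has a countermodel, a contradiction. ∎

Let $d=|\mathcal C|-|S|$. By Lemma 5.3,
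$$d\ge1\qquad\text{and}\qquad|S|=2k-(e+d).\tag{2}$$

The next lemma finds near-countermodels in which few rules are satisfied without being secured. The idea of aligning a maximum matching with a satisfying assignment comes from Fleischner, Kullmann, and Szeider [3]; see also [4, Section 1.8].

**Lemma 5.4.** For every closing rule $c$, there is a countermodel $v^c$ of $(P\setminus\{c\},r)$ under which at most $e+2d-3$ rules of $P\setminus\{c\}$ are not secured.

*Proof.* By the minimality of $P$, there is a countermodel $v$ of $(P\setminus\{c\},r)$. It satisfies $\mathcal C'=\mathcal C\setminus\{\mathit{there}(c)\}$. By Lemma 5.3 and Hall's theorem, there is an injection $\mu:S\to\mathcal C'$ along edges. Choose $\mu$ to maximize the number of atoms $a$ that witness $\mu(a)$ under $v$.

Exactly $d-1$ clauses of $\mathcal C'$ lie outside $\mu(S)$. Choose a witness under $v$ for each of them, and let $Z$ be the set of the chosen atoms that belong to $S$. Then $|Z|\le d-1$. Every $z\in Z$ also witnesses $\mu(z)$. Otherwise, we could redirect $z$ to an unmatched clause that it witnesses, contrary to the choice of $\mu$.

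Obtain $v^c$ from $v$ by changing only the atoms $a\in S\setminus Z$, as follows. Let $s$ be the rule to which $\mu(a)$ belongs.

- If $a$ is strong in $s$, give it an allowed value that secures $s$.
- Otherwise, $a\in H\cap h(s)$ and $\mu(a)=\mathit{there}(s)$. Give $a$ the value $1$.

Under $v^c$, every $a\in S$ witnesses $\mu(a)$, and the unmatched clauses keep their chosen witnesses. So $v^c$ is a countermodel of $(P\setminus\{c\},r)$.

A non-closing rule $s$ is secured whenever $\mathit{here}(s)\in\mu(S\setminus Z)$. This fails for at most $(d-1)+|Z|\le2d-2$ such rules. There are $e-1$ closing rules other than $c$, and the bound follows. ∎

**Lemma 5.5.** $|S|\le k-1+e(e+2d-3)$.

*Proof.* For each closing rule $c$, and each rule $s\ne c$ that is not secured under $v^c$, choose a witness of $\mathit{there}(s)$ under $v^c$. Let $W$ be the set of the chosen atoms that belong to $H$. By Lemma 5.4, $|W|\le e(e+2d-3)$. It remains to show that $|S\setminus W|\le k-1$.

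Suppose that $|S\setminus W|\ge k$. Form a new graph by joining each atom of $S\setminus W$ to the *rules* of $P$ in which it is strong. By Lemma 3.6, it has a self-sufficient set $A\subseteq S\setminus W$ with an injection $g$.

On $F$, this graph is the graph of Lemma 3.7, so $A\not\subseteq F$. Take an atom of $A\cap H$ and a closing rule $c$ that has this atom in its positive body. Then $c\in\partial A$.

Starting from $v^c$, give each $g(s)$, for $s\in\partial A$, an allowed value that secures $s$. The resulting valuation refutes $r$ and satisfies all rules of $\partial A$, including $c$.

Let $s\in P\setminus\partial A$. Then $v^c$ satisfies $s$, and no atom of $A$ is strong in $s$.

**Case 1.** The rule $s$ is secured under $v^c$. The securing atom is not in $A$, since it would then be strong in $s$. So $s$ is still secured.

**Case 2.** The rule $s$ is not secured under $v^c$. A witness of $\mathit{here}(s)$ under $v^c$ is not in $A$, for the same reason. Suppose that the chosen witness of $\mathit{there}(s)$ is in $A$. It occurs in $s$ without being strong, so it belongs to $H$. Then it belongs to $W$, contrary to $A\cap W=\emptyset$. So both witnesses keep their values, and $s$ is still satisfied.

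We have found a countermodel of $(P,r)$, a contradiction. ∎

Combining these lemmas, we obtain the main result.

**Theorem 5.6.** For $k\ge1$,
$$2k-16\sqrt k\ \le\ \sigma^a(k,1,0)\ \le\ 2k-\sqrt k.$$
More generally, for $k\ge1$ and $\ell=m+n\ge1$,
$$2\ell k-4\ell(\ell+3)\sqrt k\ \le\ \sigma^a(k,m,n)\ \le\ 2\ell k-\ell\sqrt k+4mn.$$

*Proof.* The lower bounds are Lemma 5.2. For a tuple $(P,r)$ reduced as above, (2) and Lemma 5.5 give
$$k+1\ \le\ e+d+e(e+2d-3)\ =\ (e+d)^2-2e-d(d-1)\ \le\ (e+d)^2.$$
Hence $|S|=2k-(e+d)\le2k-\sqrt k$, and Lemma 3.3 gives the first upper bound. By (1),
$$\sigma^a(k,m,n)\le m\bigl(2k+2n-\sqrt k\bigr)+n\bigl(2k+2m-\sqrt k\bigr),$$
which is the second. ∎

### 5.3. Discussion

**About disjunction.** By Lemmas 3.5 and 3.7, an SE tuple $(P,r)$ with $k\ge1$ premises has at most $k-1+|h(r)|$ essential atoms. So the factor two requires a deleted rule with a long head. If $r$ has at most one head atom, there are at most $k$ essential atoms.

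**About all three parameters.** Since $4mn\le\ell^2$, Theorems 4.2 and 5.6 give $\sigma(k,m,n)\le(k+m+n)^2$ for $k,\ell\ge1$ in both semantics. For $k=3\ell$, Lemma 4.1 gives $\sigma(k,m,n)\ge(k+m+n)^2/8$. Thus, among the exponentially many independent sets, only quadratically many can be required to be singletons in a most general SE-condition, and this order is attained.

## 6. Comparison with Related Work

In this section, we firstly relate the singleton numbers to Lin and Chen's conditions. Secondly, we compare our bounds with Tarsi's lemma.

### 6.1. Lin and Chen's Conditions

The 2-1-0 condition of [9, Section 5.3] asserts that there is an atom $z$ for which inclusions such as $h(r_1)\setminus\{z\}\subseteq h(r_3)\cup nb(r_3)$ hold. We can determine how many such atoms a solution of this shape needs for larger $k$.

As in [9], regard a tuple as a structure. Its domain is a non-empty finite set containing the atoms of the tuple, and each head and body is a unary predicate. A condition *names $w$ atoms* if it is a finite disjunction of sentences $\exists z_1\dots\exists z_w\forall y\,\varphi$, where $\varphi$ is quantifier-free and may use equality. It is *exact* if it holds precisely in the structures of SE tuples.

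One universal variable is what inclusions between sets require. The restriction matters, because two universal variables can express $|I|\le1$ without naming an atom.

**Corollary 6.1.** For $k\ge2$, the least $w$ such that an exact condition for the $k$-1-0 problem names $w$ atoms is $\sigma(k,1,0)$. It is therefore $k-1$ in LP$^{\rm MLN}$ and $2k-\Theta(\sqrt k)$ in ASP.

*Proof.* Let an SE tuple $T$ satisfy a disjunct of an exact condition with atoms $z_1,\dots,z_w$. If $a$ is not among them, then $\varphi$ has the same truth value at $y=a'$ as at $y=a$. So $T[a]$ satisfies the disjunct, and $a$ is not essential. Hence $w\ge\sigma(k,1,0)$ by Lemma 3.3.

For the converse, note that $\sigma(k,1,0)\ge1$ by Lemma 4.1. Take one disjunct saying that some atom lies in $pb(r)\cap(h(r)\cup nb(r))$, in which case no valuation violates $r$.

For each most general SE-condition $IC(T)$ without such an atom, take a further disjunct. It names one atom of each singleton type of $T$. It also says that every other atom either occurs in no rule or has a non-empty, non-singleton type of $T$. Unused quantifiers bring each disjunct to $\sigma(k,1,0)$ named atoms. Every SE tuple satisfies one of these disjuncts.

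Suppose that $T'$ satisfies the disjunct of $IC(T)$. Add one new atom for each non-empty type of $T$ that is missing from $T'$. The resulting tuple $T''$ has $IC(T'')\le IC(T)$, so it is an SE tuple.

If $T'$ had a countermodel, extend it by $2$ on the new atoms of $pb(r)$ and by $0$ on the other new atoms. The rule $r$ is still refuted. For every other rule, $v_p$ can only decrease, $v_h$ and $v_n$ can only increase, and $v_h$ cannot change to $1$. So satisfied rules remain satisfied in both semantics, and $T''$ has a countermodel, a contradiction. Hence the condition is exact. ∎

### 6.2. Tarsi's Lemma

Tarsi's lemma [1] has been extended to clauses over non-Boolean variables by Kullmann [4], and its analogue for sets of DNF formulas has been studied by Nordström and Razborov [10]. These works count all variables of a minimally unsatisfiable set. For logic programs that count is unbounded, because an atom that is not essential can be copied any number of times. The essential atoms give a count that is bounded in terms of the number of rules.

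Lemmas 3.7 and 5.3 adapt the matching autarky argument of this literature. That argument settles LP$^{\rm MLN}$ and gives a bound of $2k$ for ASP. It does not tell whether both clauses of most rules can be used, since the two clauses share their atoms. Lemma 5.2 shows that they can, and Lemma 5.5 shows that the sharing costs at least $\sqrt k$ essential atoms.

## 7. Conclusion

In this paper, we counted the singleton requirements in the most general SE-conditions of ground disjunctive programs. For deleting one rule in the presence of $k\ge1$ rules, the maximum is $k-1$ for the semi-strong equivalence of LP$^{\rm MLN}$ and $2k-\Theta(\sqrt k)$ for the strong equivalence of ASP. For fixed $m+n\ge1$, the leading terms are multiplied by $m+n$. The two formalisms therefore differ by an asymptotic factor of two, although their S-* transformations have the same preservation properties in [13].

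We have not determined the coefficient of $\sqrt k$. Theorem 5.6 places $(2k-\sigma^a(k,1,0))/\sqrt k$ between $1$ and $16$, and we do not know whether this ratio converges.
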